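# THE SHARP WORST-CASE DISCREPANCY RATE FOR KNOTS IN SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a distribution on $\mathbb R^d$, $d\ge2$, and let $d_n$ be the uniform distance between its distribution function and that of $n$ equally weighted knots. Suppose that $F$ has a density bounded above and away from zero on a bounded domain with continuous boundary. We show that there are knots with $d_n=O(n^{-1}\log^{d-1}n)$. For $d\ge3$ the previous exponent was $d-1/2$.

The new order is sharp for this class in every dimension. For each finite $s$ there is a $C^s$ domain whose uniform distribution forces $d_n\ge cn^{-1}\log^{d-1}n$ for all large $n$. The domain can be made $C^\infty$ if $c$ is replaced by any prescribed sequence tending to zero. This determines the best rate available throughout the class of knot distributions in Cox's theory of multivariate smoothing splines. The upper bound extends to polyhedra with facet directions in a fixed finite set, and to correlated normal distributions.

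AMS (MOS) Subject Classifications: Primary 11K38; Secondary 62K05, 65D32, 41A15.

Key Words: Knot placement, star discrepancy, smoothing spline, vector balancing, small ball estimates.

## SIGNIFICANCE AND EXPLANATION

Error bounds for smoothing and for numerical integration depend on how closely a finite set of points imitates a given distribution. The classical constructions are arithmetic and are tied to the cube. We show that their order of accuracy can be reached on any bounded region with continuous boundary, for any density with positive upper and lower bounds. We also show that no better order holds for all smooth regions.

## 1. Introduction.

Let $F$ be a probability distribution on a domain $\Omega\subseteq\mathbb R^d$, and let $F_n$ put mass $n^{-1}$ on each of the knots $t_1,\dots,t_n$. Using one letter for a distribution and its distribution function, write
$$d_n=\sup_t|F_n(t)-F(t)|.$$
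In Cox's analysis of multivariate smoothing splines [8], the knots enter through this number. His error bounds for a spline of order $m$ with smoothing parameter $\lambda$ require $d_n\lambda^{-5d/4m}\to0$. He therefore asked how quickly $d_n$ can decrease, and conjectured that the order $n^{-1}$ can be reached in every dimension ([8], Remark 5.6(vi)). The same number governs quasi-Monte Carlo integration with respect to $F$, where it is called the star discrepancy.

We work with two hypotheses. The second, which is the stronger, is the one used in [8].

**Assumption 1.** The domain $\Omega$ is bounded and open. Near each boundary point it is, in suitable orthonormal coordinates, the region below the graph of a continuous function. The distribution $F$ has a measurable density $f$ with $0<\kappa_1\le f\le\kappa_2<\infty$ on $\Omega$.

**Assumption 2.** Assumption 1 holds, $\Omega$ is simply connected with $C^\infty$ boundary, and $f\in C^\infty(\bar\Omega)$.

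**Definition 1.1.** A positive sequence $a_n$ is *attainable* for $F$ if $n$ knots in $\Omega$ can be chosen for each $n$ so that $d_n=O(a_n)$. As in [8], the knot sets need not be nested.

Our main result, Theorem 5.1, has the following consequence.

**Corollary 1.2.** For $d\ge2$ the following are equivalent:

(a) $a_n$ is attainable for every $F$ satisfying Assumption 1;

(b) $a_n$ is attainable for every $F$ satisfying Assumption 2;

(c) $a_n$ is attainable for every uniform distribution satisfying Assumption 2;

(d) $n^{-1}\log^{d-1}n=O(a_n)$.

**Remarks 1.3.** (i) That $n^{-1}$ is out of reach for $d\ge2$ is already known. Roth [16] proved the lower bound $n^{-1}\log^{(d-1)/2}n$ for the cube, and Chen [7] extended it to densities. For the square, Schmidt [17] proved $d_n\ge cn^{-1}\log n$. The problem is to find the correct power of the logarithm.

(ii) Halton [10] attained the exponent $d-1$ for the uniform distribution on the cube. His construction does not carry over to dependent coordinates or curved boundaries. For general $F$, bounds of Beck [5] and of Aistleitner and Dick [2] were improved to the exponent $d-1/2$ by Aistleitner, Bilyk and Nikolov [1]. For $d\ge3$ we know of no better earlier bound under either assumption. For $d=2$, Maga [13] recently obtained the exponent $1$ for all distributions.

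(iii) The bound in [1] comes from Nikolov's estimate [15] for two-colorings of point sets. That estimate is sharp, by Wei [21], Wengiel [22] and Lei [12], so the exponent $d-1$ cannot be reached by improving it.

(iv) For $d\ge3$, Ullrich [19] found finitely supported distributions, depending on $n$, which force $d_n\ge n^{-1}(\log n)^{d-1-o(1)}$, even with unequal weights. Our lower bound concerns equal weights. It holds for one fixed uniform distribution on a smooth domain, and it has a matching upper bound. #

The two halves of the proof run as follows. For the upper bound (Section 2), we write $F$ as a mixture of distributions on line segments and select $n$ segments. We then locate one knot on each segment, one binary digit at a time. Each digit poses a balancing problem in dimension $d-1$. The errors from the $\log n$ digits form a martingale, so together they cost only a factor $(\log n)^{1/2}$.

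For the lower bound we attach thin needles to the boundary in random positions. Section 3 shows that there are few essentially different error functions of small supremum norm. Section 4 shows that a given way of placing knots on the needles is very unlikely to produce any of them. The main theorem is proved in Section 5, and Section 6 treats normal distributions.

## 2. Knots on Segments.

In this section $d\ge2$. For a finite set $A$ of unit vectors, an *$A$-polyhedron* is a set
$$\{x:a\cdot x\le b_a\text{ for all }a\in A\},\qquad b_a\le\infty .$$
The coordinate vectors give the orthants that define $d_n$.

**Definition 2.1.** An *$(e,\kappa)$-segment law* is a probability measure on an open segment parallel to the unit vector $e$, whose density with respect to length lies between $\kappa^{-1}$ and $\kappa$. A *segment mixture* is a distribution $\int G\,d\pi(G)$, where $\pi$ is a probability distribution on such laws, with one value of $\kappa$ and finitely many directions $e$.

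Let $\|X\|_\psi$ be the infimum of the $c>0$ for which $E\exp(X^2/c^2)\le2$. This is a norm, and $P(|X|>t)\le2\exp(-t^2/\|X\|_\psi^2)$. If $J$ variables are each symmetric with norm at most $c$, conditionally on the past, then their sum has norm at most $Cc\sqrt J$. This follows by multiplying conditional moment generating functions.

We use Theorem 1 of Kulkarni, Reis and Rothvoss [11], which builds on Banaszczyk [3]:

*Given $v_1,\dots,v_N$ in the unit ball of a Hilbert space, there are random signs $\sigma_i$ such that, for all $k\le N$ and all vectors $w$,*
$$\Big\|\sum_{i\le k}\sigma_i\langle v_i,w\rangle\Big\|_\psi\le10\|w\|.\tag{2.1}$$

Multiplying all the signs by one independent fair sign makes their joint law symmetric.

The next lemma combines (2.1) with two known devices: the decomposition of polyhedra into corners (Matoušek [14]), and the use of initial sums to save one coordinate (Nikolov [15]). Subgaussian signs were used to construct integration points by Bansal and Jiang [4].

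**Lemma 2.2.** Let $B$ be a finite set of vectors in $\mathbb R^{d-1}$. Let $\mathcal S$ be the family of intersections of open or closed half-spaces with outer normals in $B$. Let $u_1,\dots,u_N\in\mathbb R^{d-1}$, $N\ge2$, and let $v_1,\dots,v_N$ lie in the unit ball of a Hilbert space. Then there are symmetric random signs such that, for all $S\in\mathcal S$ and all $w$,
$$\Big\|\sum_{u_i\in S}\sigma_i\langle v_i,w\rangle\Big\|_\psi\le C(d,|B|)\,\|w\|\log^{d-2}N .$$

**Proof.** Only the points $u_i$ matter. We may thus write $1_S=\chi_1\cdots\chi_p$, where $p\le|B|$, $\chi_k=1\{b_k\cdot u<\theta_k\}$, and no $u_i$ lies on a bounding hyperplane. Fix $b_0\ne0$ and number the points by increasing $b_0\cdot u_i$. A *slab* is the set of $u$ for which $b_0\cdot u$ lies in a given interval.

If $p\ge d-1$, there is a relation $\sum_{k\in I}c_kb_k=c_0b_0$, with $I\subseteq\{1,\dots,p\}$ nonempty and $c_k\neq0$ for $k\in I$. Put
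$$\chi_k'=1\{c_kb_k\cdot u<c_k\theta_k\},\qquad \chi_0=1\Big\{c_0b_0\cdot u<\sum_Ic_k\theta_k\Big\}.$$
On our points $\chi_k'$ equals $\chi_k$ or $1-\chi_k$, and
$$(1-\chi_0)\prod_I\chi_k'=0,\qquad \chi_0\prod_I(1-\chi_k')=0 .$$
Expanding these identities expresses $(1-\chi_0)\prod_I\chi_k$ and $\chi_0\prod_I\chi_k$, and hence their sum, through slab indicators and products over proper subsets of $I$. By repetition, $1_S$ is a signed sum of boundedly many terms, each a slab indicator times at most $d-2$ of the $\chi_k$.

Rank the points along $b\in B$. A half-space with normal $b$ cuts out a disjoint union of $O(\log N)$ dyadic blocks of ranks, and each point lies in $O(\log N)$ blocks. Its indicator at $u_i$ is therefore $\langle\alpha_i^b,\beta\rangle$, where $\alpha_i^b$ does not depend on the half-space and both vectors have squared norm $O(\log N)$.

Apply (2.1), after scaling, to the vectors
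$$\bigoplus_{B'\subseteq B,\ |B'|\le d-2}\Big(v_i\otimes\bigotimes_{b\in B'}\alpha_i^b\Big),$$
whose norms are $O(\log^{(d-2)/2}N)$. Each term of the decomposition contributes a difference of two initial sums, paired with a vector of norm $O(\|w\|\log^{(d-2)/2}N)$. #

**Proposition 2.3.** Let $F$ be a segment mixture with $\int e^{c|x|}dF<\infty$ for some $c>0$, and let $A$ be finite. For each $n\ge2$ there are $n$ distinct knots, lying on segments of the mixture, such that for all $A$-polyhedra $\Pi$,
$$|F_n(\Pi)-F(\Pi)|\le C(F,A)\,n^{-1}\log^{d-1}n .$$

**Proof.** Divide the knots among the directions in proportion to their probabilities. Rounding costs $O(n^{-1})$, so we may assume there is one direction $e$. We may also add $\pm e$ to $A$ and, by a limiting argument, take all $b_a$ finite.

*Step 1. Reduction to simpler sets.* Write $x=u+\xi e$ with $u\perp e$. Let $A_+$ and $A_-$ consist of the $a\in A$ with $a\cdot e>0$ and $a\cdot e<0$, respectively. For these put $\theta_a(u)=(b_a-a\cdot u)/(a\cdot e)$. If the line through $u$ meets $\Pi$, it does so in the interval
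$$\max_{A_-}\theta_a(u)\le\xi\le\min_{A_+}\theta_a(u).$$
Let $S_a$ be the set of $u$ whose line meets $\Pi$ and for which $a$ is the first vector, in a fixed order, attaining the relevant maximum or minimum. Then
$$1_\Pi(x)=\sum_{A_+}1_{S_a}(u)1\{a\cdot x\le b_a\}-\sum_{A_-}1_{S_a}(u)\big(1-1\{a\cdot x\le b_a\}\big).$$
The sets $S_a$ belong to a family $\mathcal S$ as in Lemma 2.2, with $B$ depending only on $A$ and $e$. It therefore suffices to treat the *test sets*
$$U=\{x:u\in S,\ a\cdot x\le b\},\qquad S\in\mathcal S,\quad a\in A_+\cup A_-,\quad b\le\infty .$$

*Step 2. Choice of segments.* Take $N=2^kn\in[n^2,2n^2)$. Draw $G_1,\dots,G_N$ independently from $\pi$, and draw $X_i$ from $G_i$. The test sets have finite Vapnik–Chervonenkis dimension. Hence the empirical measure of the $X_i$ has expected uniform error $O(N^{-1/2})$ on them ([20], Theorem 8.3.23). By Jensen's inequality, the same is true of $N^{-1}\sum G_i$.

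Using also the exponential moment, we can fix $G_1,\dots,G_N$ so that this error is $O(n^{-1})$ and all the segments lie within distance $\varrho=C\log n$ of the origin. Let $u_i$ be the projection of the $i$th segment on $e^\perp$.

The functions $g_{ia}(b)=G_i\{a\cdot x\le b\}$ are bounded and uniformly Lipschitz. So $v_i=(g_{ia})_a$ has norm $O(\log^{1/2}n)$ in a direct sum of copies of the Sobolev space $W_2^1(-\varrho,\varrho)$, where point evaluations have norm $O(1)$. Lemma 2.2 gives signs with
$$\Big\|\sum_i\sigma_iG_i(U)\Big\|_\psi\le C\log^{d-3/2}n .$$
The family $\mathcal S$ cuts out only $n^{O(1)}$ subsets of the $u_i$. Restricting $b$ to a grid of mesh $N^{-1}$ in $[-\varrho,\varrho]$ changes the sums by $O(1)$. A union bound therefore gives signs with $|\sum\sigma_iG_i(U)|\le C\log^{d-1}n$ for all $U$.

This includes $U=\mathbb R^d$, so changing $O(\log^{d-1}n)$ signs makes exactly half of them positive. Retain that half. The average of the $G_i(U)$ changes by $O(N^{-1}\log^{d-1}n)$. Halving repeatedly and summing a geometric series, we obtain $n$ segment laws with
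$$\sup_U\Big|\sum_{i=1}^nG_i(U)-nF(U)\Big|\le C\log^{d-1}n.\tag{2.2}$$

*Step 3. Choice of positions.* Parametrize the $i$th segment by its quantile map $x_i(\omega)$, $0<\omega<1$. The maps $\omega\mapsto a\cdot x_i(\omega)$ are monotone and uniformly bi-Lipschitz. For a dyadic interval $I$, let $g_{ia}^I(b)$ be the proportion of $\omega\in I$ with $a\cdot x_i(\omega)\le b$.

Start with $I_i=(0,1)$ for every $i$. Suppose that intervals $I_i$ of length $2^{-j}$ have been chosen, and call their halves $I_i^\pm$. Then
$$g_{ia}^{I_i^\pm}=g_{ia}^{I_i}\pm w_{ia}.$$
Here $|w_{ia}|\le1$, the Lipschitz constant of $w_{ia}$ is $O(2^j)$, and $w_{ia}$ vanishes outside an interval of length $O(2^{-j})$. Thus $w_{ia}$ is bounded in the Hilbert norm
$$\|w\|_{(j)}^2=2^j\int w^2+2^{-j}\int(w')^2,$$
uniformly in $j$. Moreover $w(b)^2\le2\int|ww'|\le\|w\|_{(j)}^2$, so evaluations have norm at most one.

Choose the halves using the signs that Lemma 2.2 provides for the vectors $(w_{ia})_a$. For each test set, the resulting change in
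$$Y(S,a,b)=\sum_{u_i\in S}g_{ia}^{I_i}(b)$$
is conditionally symmetric, with conditional $\psi$-norm $O(\log^{d-2}n)$. After $\lceil\log_2n\rceil$ rounds the total change has $\psi$-norm $O(\log^{d-3/2}n)$. A union bound gives an outcome in which the total change is $O(\log^{d-1}n)$ for all $S$, all $a$, and all $b\in n^{-1}\mathbb Z$.

Finally, pick distinct knots $t_i=x_i(\omega_i)$ with $\omega_i$ in the final $I_i$. The number of knots in $U$ lies between the final values of $Y(S,a,b-C/n)$ and $Y(S,a,b+C/n)$. The final $Y$ is monotone in $b$. The initial $Y$ equals $\sum G_i(U)$ and has Lipschitz constant $O(n)$. Hence the count is $\sum G_i(U)+O(\log^{d-1}n)$, and (2.2) completes the proof. #

## 3. An Entropy Estimate.

In this section and the next, $d\ge3$, and the constants $C,c$ depend only on $d$. A *box* is a product of intervals.

For a dyadic interval $I$, put $\Lambda_I(y)=\operatorname{dist}(y,\mathbb R\setminus I)/|I|$. For a dyadic box $R$, let $\Lambda_R$ be the product of these functions over its sides. The *shape* of $R$ is its list of side lengths.

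Fix $\ell\ge1$, and let $\mathcal R$ be the family of dyadic boxes of volume $2^{-\ell}$ in $[0,1)^d$. It has $M\le(\ell+1)^{d-1}$ shapes. For a signed measure $\nu$ on $[0,1)^d$, define
$$T\nu=\Big(\int\Lambda_R\,d\nu\Big)_{R\in\mathcal R},\qquad \Phi(x)=\nu([0,x)).$$
Let $H_R$ be the product Haar function on $R$, each factor being $-1$ on the left half of its interval and $1$ on the right half. Fubini's theorem and Bessel's inequality give, with the Euclidean norm on $T\nu$,
$$\langle\Phi,H_R\rangle=2^{-\ell}(T\nu)_R,\qquad \|T\nu\|^2\le2^\ell\|\Phi\|_\infty^2.\tag{3.1}$$

The following lemma is a relative of the small ball estimates for the Brownian sheet in Bilyk, Neumayer and Ullrich [6] and in [22]. Its exponential test function plays the part of the Riesz product of Halász [9]. We prove the form that we need.

**Lemma 3.1.** Let $0<D\le\ell K$. Let $\mathcal V$ be the set of vectors $T\nu$ for which
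$$\|\Phi\|_\infty\le D,\qquad \sum_{R\in\mathcal R}|\nu|(R)^2\le2^\ell\ell^{d-1}K^2 .$$
For every $\rho>0$, the set $\mathcal V$ can be covered by at most $\exp(C4^\ell\ell^{d-1}DK/\rho^2)$ balls of radius $\rho$.

**Proof.** Let $g_R$ be independent standard normal variables, and set
$$X=\sum_{\mathcal R} g_RH_R,\qquad \beta^2=\tfrac1{10}(\ell+1)^{2-d},\qquad \Psi=e^{\beta X-\beta^2M/2},\qquad W=\Psi-1-\beta X .$$
Since $\Psi\ge0$ and $E\Psi=1$,
$$\beta\,E\sup\langle X,\Phi\rangle\le2D+E\sup|\langle W,\Phi\rangle|,\tag{3.2}$$
where the suprema are over the measures in the statement.

Expand in the full product Haar basis, in which constant factors are allowed. Each basis function has modulus $1_R$ for some dyadic box $R$, and each $R$ occurs at most $2^d$ times. Let $W_t$ and $\Phi_t$ be the components with $|R|=2^{-\ell-t}$. Only $-\ell\le t\le(d-1)\ell$ matters, because $W$ is constant on dyadic cubes of side $2^{-\ell-1}$.

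A basis function on $R$ has inner product with $\Phi$ at most $|R|\,|\nu|(R)$ in modulus. For $t\ge0$, assign to each shape of volume $2^{-\ell-t}$ a coarser shape of $\mathcal R$. No shape is used more than $(t+1)^{d-1}$ times, so
$$\|\Phi_t\|_2^2\le C(t+1)^{d-1}2^{-t}\ell^{d-1}K^2\qquad(t\ge0).\tag{3.3}$$
Also $\|\Phi_t\|_2\le D$ for every $t$.

Next,
$$EW(x)W(x')=e^{\beta^2\Gamma}-1-\beta^2\Gamma,\qquad \Gamma=\sum_{\mathcal R}H_R(x)H_R(x').$$
Let the smallest dyadic box containing $x$ and $x'$ have volume $2^{-\ell-u}$. If $u<0$, then $\Gamma=0$. Otherwise $|\Gamma|\le(\min(u,\ell)+1)^{d-1}$, so that $\beta^2|\Gamma|\le(u+1)/10$. In both cases
$$|EW(x)W(x')|\le\beta^4\Gamma^2e^{\beta^2|\Gamma|}\le C\beta^42^{u/4}.$$
Suppose $x,x'$ are independent and uniform in a dyadic box of volume $2^{-\ell-t}$. Then $u-t$ is a sum of $d$ independent variables, each equal to $i\ge0$ with probability $2^{-i-1}$. The mean of $2^{u/4}$ is thus at most $C2^{t/4}$. Summing over the $O(\ell^{d-1})$ shapes gives
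$$E\|W_t\|_2^2\le C\ell^{d-1}\beta^42^{t/4}\le C\ell^{3-d}2^{t/4}.$$

Use $\|\Phi_t\|_2\le D$ for $t\le t_0$, and (3.3) for $t>t_0$. Since $d\ge3$, for every $t_0\ge0$ we get
$$E\sup|\langle W,\Phi\rangle|\le C\big(2^{t_0/8}D+2^{-t_0/8}\ell K\big).$$
Take $2^{t_0/4}=\ell K/D$. By (3.1) and (3.2),
$$E\sup_{v\in\mathcal V}\langle g,v\rangle\le C2^\ell(\ell^{d-1}DK)^{1/2}.$$
Sudakov's inequality ([20], Theorem 7.4.1) bounds the logarithm of the covering number by $C\rho^{-2}$ times the square of this expectation. #

## 4. Random Needles.

The aim of this section is Theorem 4.2. It rests on an estimate of how unlikely a random measure is to have prescribed values of $T$.

Fix an integer $h\ge0$. Let $\mathcal R^*$ consist of the boxes of $\mathcal R$ whose last side has length at least $2^{-h}$, and let $\|\cdot\|_*$ be the Euclidean norm of the corresponding coordinates. These boxes have the form $I\times S$, where $|I|=2^{-j}$ and $S\in\mathcal S_j$. Here $\mathcal S_j$ is the family of dyadic boxes in $[0,1)^{d-1}$ of volume $2^{j-\ell}$ whose last side is at least $2^{-h}$.

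**Lemma 4.1.** There is $c_0=c_0(d)>0$ with the following property. Let $q\ge1/c_0$ and $V>0$. Let $\gamma_1,\dots,\gamma_q$ be positive measures on $[0,1)^{d-1}$, each of mass at most one, and put
$$a_{ij}=\Big(\int\Lambda_S\,d\gamma_i\Big)_{S\in\mathcal S_j}.$$
Suppose that, for each $i$, we have $\|a_{ij}\|^2\ge V$ for at least $0.9\ell$ values of $j\in\{1,\dots,\ell\}$. Let $y_1,\dots,y_q$ be independent and uniform on $[0,1)$, and let $\gamma=\sum\delta_{y_i}\otimes\gamma_i$. Then, for each fixed vector $b$, the event
$$\|T\gamma-b\|_*^2\le c_0q\ell V,\qquad \sum_{R\in\mathcal R^*}\gamma(R)^2\le c_0q\ell V^2\tag{4.1}$$
has probability at most $e^{-c_0q\ell}$.

**Proof.** The coordinates of $T\gamma$ in $\mathcal R^*$ with $|I|=2^{-j}$ form the vector $A_jx_j$, where
$$(A_j)_{I\times S,\,i}=1\{y_i\in I\}\int\Lambda_S\,d\gamma_i,\qquad (x_j)_i=\operatorname{dist}(2^jy_i,\mathbb Z).$$
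The matrix $A_j$ depends only on the first $j$ binary digits of the $y_i$. The vector $x_j$ is independent of these digits and uniform on $[0,\frac12]^q$. Call $j$ *rich* if $A_j$ has at least $q/100$ singular values that are at least $(V/2)^{1/2}$.

*Step 1. Inner products of columns.* For $u,u'\in[0,1)^{d-1}$, let $\tau=\tau(u,u')$ be the least $j\ge0$ for which they lie in a common member of $\mathcal S_j$. For $j\ge\tau$, the number of such members is at most $(j-\tau+1)^{d-2}$ if $\tau>0$, and is always at most $(\ell+1)^{d-2}$. If also $j\ge\ell/20$, its square is therefore at most $C2^{(j-\tau)/8}$.

Write $i'\prec_ji$ if $i'<i$ and $y_{i'},y_i$ have the same first $j$ digits. Define
$$Z_{ij}=\sum_{i'\prec_ji}\iint1\{\tau\le j\}2^{(j-\tau)/8}d\gamma_i\,d\gamma_{i'},\qquad B_{ij}=\sum_{i'\prec_ji}\iint1\{\tau=j\}\,d\gamma_i\,d\gamma_{i'}.$$
The Cauchy–Schwarz inequality and the definition of $\tau$ give
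$$\sum_{i'\prec_ji}\langle a_{ij},a_{i'j}\rangle^2\le CZ_{ij}\quad(j\ge\ell/20),\qquad \sum_{i}\sum_{j=0}^\ell B_{ij}\le\sum_{\mathcal R^*}\gamma(R)^2.\tag{4.2}$$

Split the sum $Z_{i,j-1}$ according to the $j$th digit of $y_{i'}$. Call the digit with the smaller share *light*, choosing $0$ in a tie. Let $\xi_{ij}$ be $1$ if the $j$th digit of $y_i$ is light, and $0$ otherwise. The light digit is determined by $y_1,\dots,y_{i-1}$ and the earlier digits of $y_i$. Hence the $\xi_{ij}$ are independent fair bits. Moreover,
$$Z_{i0}=B_{i0},\qquad Z_{ij}\le2^{1/8-\xi_{ij}}Z_{i,j-1}+B_{ij}.$$
Call $(i,j)$, $1\le j\le\ell$, *regular* if $\xi_{i,k+1}+\dots+\xi_{ij}\ge(j-k)/4$ for all $0\le k<j$. For such a pair, $Z_{ij}\le\sum_{k\le j}2^{-(j-k)/8}B_{ik}$. Consequently
$$\sum_{\rm regular}Z_{ij}\le C\sum_{\mathcal R^*}\gamma(R)^2.\tag{4.3}$$

*Step 2. Many levels are rich.* By Hoeffding's inequality, outside an event of probability $e^{-q\ell/50}$ at most $0.6q\ell$ of the bits vanish. Assume this, and assume (4.1).

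For fixed $i$, take the largest irregular $j$ and an interval $(k,j]$ violating the definition, and repeat among the indices up to $k$. This covers the irregular indices by disjoint intervals, in each of which more than three quarters of the bits vanish. So at least $0.2q\ell$ pairs are regular.

Discard the pairs with $j<\ell/20$ or $\|a_{ij}\|^2<V$. At least $0.05q\ell$ regular pairs remain. If $c_0$ is small, then (4.1)–(4.3) show that at least $0.04q\ell$ of these satisfy
$$\sum_{i'\prec_ji}\langle a_{ij},a_{i'j}\rangle^2\le V^2/16 .$$
There are therefore at least $0.02\ell$ levels $j$ having $q'\ge0.02q$ such indices $i$.

At such a level, normalize the corresponding $q'$ columns of $A_j$. Their Gram matrix differs from the identity by a matrix of squared Frobenius norm at most $q'/8$. So it has at least $q'/2$ eigenvalues that are at least $1/2$. The original columns have squared norm at least $V$, and the minimax principle shows that $j$ is rich.

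By (4.1), at most $0.01\ell$ levels have $\|A_jx_j-b_j\|^2>100c_0qV$, where $b_j$ is the corresponding block of $b$. The singular value decomposition now shows that at least $0.01\ell$ rich levels satisfy
$$\operatorname{dist}(x_j,U_j)\le(200c_0q)^{1/2}.\tag{4.4}$$
Here $U_j$ is the affine subspace on which $A_jx-b_j$ is orthogonal to the left singular vectors with singular values at least $(V/2)^{1/2}$. It has codimension at least $q/100$ and is determined by the first $j$ digits.

*Step 3. Each rich level is costly.* Let $\epsilon=2^{-w}$ for an integer $w$ to be chosen, and take $200c_0\le\epsilon^2$. Compute $x_j'$ like $x_j$, but from the $y_i$ truncated after $j+w$ digits. Then $\|x_j-x_j'\|\le\epsilon\sqrt q$.

Let $\mathcal E_j$ be the event that $j$ is rich and $\operatorname{dist}(x_j',U_j)\le2\epsilon\sqrt q$. It depends only on the first $j+w$ digits. It holds at each rich level satisfying (4.4), and it implies $\operatorname{dist}(x_j,U_j)\le3\epsilon\sqrt q$.

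The points of $[0,\frac12]^q$ with this last property lie in a product of two balls: one of radius $\sqrt q$ along $U_j$, and one of radius $3\epsilon\sqrt q$ orthogonal to it. In any dimension a ball of radius $\sqrt q$ has volume at most $e^{\pi q}$, since $\int e^{-\pi|x|^2}dx=1$. Thus, given the first $j$ digits, $\mathcal E_j$ has probability at most
$$2^qe^{2\pi q}(3\epsilon)^{q/100}\le e^{-q},$$
provided $w$ is a large absolute constant.

Among $0.01\ell$ levels, at least $0.01\ell/w$ are congruent modulo $w$. Successive conditioning and a union bound over sets of levels bound the probability of (4.1) by
$$e^{-q\ell/50}+2^\ell e^{-0.01q\ell/w}.$$
This is at most $e^{-c_0q\ell}$ when $c_0$ is small and $q\ge1/c_0$. #

**Theorem 4.2.** Let $d\ge3$. There is $\eta=\eta(d)\in(0,1)$ such that, for every large integer $L$, there are $Q=2^L$ points $z_i\in[0,1)^{d-1}$, no two sharing a coordinate, with the following property. Let $\mu_0$ be length measure on the needles $\{z_i\}\times[0,1)$. For every finite sum $P_0$ of unit point masses on the needles, some box $B$ satisfies
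$$|P_0(B)-\mu_0(B)|>\eta L^{d-1}.$$

**Proof.** We choose the $z_i$ independently and uniformly. Points on the same needle share its randomness, so part of the work is to find a range of scales on which the number of points per needle is stable.

*Step 1. Parameters.* Fix a large $k_0=k_0(d)$, and then let $L$ be large. The constants $C,c$ do not depend on $k_0$. Put
$$\eta=\inf_{k\ge k_0}2^{k-k_0}k^{-30},\qquad D=\eta L^{d-1},\qquad m_k=\lfloor Lk^{-6}\rfloor .$$
For $k_0\le k\le k_0+d\log_2L$, define
$$r=2^{k-k_0},\qquad N=2^{L-m_{k+1}},\qquad h=\lceil Lk^{-7}\rceil,$$
$$q=\lceil N/(8rk^2)\rceil,\qquad \rho^2=Nrk^{-3}hL^{d-2}.$$
Choose the integer $\ell$ so that $K=2^{-\ell}N$ satisfies $1\le K/(rk^{-17}L^{d-2})<2$. Uniformly in $k$,
$$L/2\le\ell\le L,\qquad \sqrt L\le h\le\min(m_{k+1},\ell/40),\qquad 2h\le m_k-m_{k+1},$$
$$r\le K\le L^{C},\qquad N\le\rho^2,\qquad D\le k^{-13}KL .$$

Let $\mu=(N/Q)\mu_0$, and let $\bar\mu$ be $N$ times Lebesgue measure on $[0,1)^d$. A superscript $\omega$ denotes translation modulo one by a uniform random vector $\omega\in[0,1)^d$. The needles are independent, and $\|T\nu\|^2\le CL^{d-1}$ for every probability measure $\nu$. Hence
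$$E\|T(\mu^\omega-\bar\mu)\|^2\le CL^{d-1}N^2/Q\le CL^{d-1}2^{-\sqrt L}N .$$
With probability $1-o(1)$, the configuration $z=(z_i)$ therefore satisfies
$$E_\omega\|T(\mu^\omega-\bar\mu)\|^2\le N\quad\text{for every }k.\tag{4.5}$$
Fix such a $z$, with no shared coordinates. Suppose that some $P_0$ has $|P_0(B)-\mu_0(B)|\le D$ for all boxes.

*Step 2. A range of stable multiplicity.* We refer to the last coordinate as height. For a point $x$ of $P_0$, let $r_k(x)$ count the points on its needle in its dyadic height interval of length $2^{-m_k}$. Its *class* is the least $k\ge k_0$ with $r_{k+1}(x)<2^{k+1-k_0}$. For this $k$ we have $r_k(x)\ge2^{k-k_0}$. No needle carries more than $D+1$ points, so $k$ lies in the range of Step 1.

Since $\sum_{k\ge k_0}k^{-2}<1$, some class $k$ contains a proportion at least $k^{-2}$ of the points. The same is then true within some dyadic height interval of length $2^{-m_{k+1}}$. Restrict $P_0$ to that interval, rescale the interval to $[0,1)$, and call the result $P$. Then $|P(B)-\mu(B)|\le D$ for all boxes, and $P$ has between $N/2$ and $2N$ points.

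Call a needle *stable* if it carries fewer than $2r$ points of $P$, of which at least $r$ form a cluster in a height interval of length $2^{-2h}$. Every point of class $k$ lies on a stable needle. So there are at least $N/(4rk^2)$ stable needles.

*Step 3. A short description of $P$.* We use Maurey's method of random thinning. Retain each point of $P^\omega$ independently with probability $p=\min(1,k^3/r)$, and give it weight $1/p$. Call the result $\tilde P$. Each weight has mean one and variance at most $r/k^3$. Round the heights in $\tilde P$ down to multiples of $2^{-2h}$ to obtain $\hat P$.

We claim that, with probability at least $3/4$ over the translation and the thinning,
$$\|T(\mu^\omega-\bar\mu)\|^2\le CN,\qquad \sum_{\mathcal R}(P^\omega+\mu^\omega+\tilde P)(R)^2\le CNKL^{d-1},\tag{4.6}$$
$$\|T(\tilde P-P^\omega)\|_*^2\le C\rho^2,\qquad \tilde P\text{ has at most }J=\lceil CNk^3/r\rceil\text{ points}.\tag{4.7}$$
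By Markov's inequality it is enough to bound the four expectations. The first bound is (4.5). The last two follow from independence of the weights, since $\mathcal R^*$ has at most $ChL^{d-2}$ shapes.

For the second, note that $R$ is a union of $2^d$ translates of its concentric half, on which $\Lambda_R\ge4^{-d}$. Thus $E\sum_{\mathcal R}\nu^\omega(R)^2\le CE\|T\nu^\omega\|^2$ for any positive measure $\nu$. Apply this to $\nu=P+\mu$, and write
$$\nu=(P-\mu)+2(\mu-\bar\mu)+2\bar\mu .$$
A box translated modulo one splits into at most $2^d$ boxes. So (3.1) and (4.5) give
$$E\|T\nu^\omega\|^2\le C(2^\ell D^2+N+2^\ell L^{d-1}K^2)\le CNKL^{d-1}.$$
The variance from thinning adds at most $CrNL^{d-1}$, and $r\le K$. This proves the claim.

Rounding keeps each point in the same boxes of $\mathcal R^*$ and changes each corresponding $\Lambda_R$ by at most $2^{-h}$. Hence (4.6) implies
$$\|T(\hat P-\tilde P)\|_*^2\le N.\tag{4.8}$$

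Write the part of $\hat P$ on the $i$th translated needle as $4r\,\delta_{y_i}\otimes\gamma_i$, where $y_i$ is its first coordinate. Put $V=c_1hL^{d-3}$. Call the needle *good* if $\gamma_i$ has mass at most one and $\|a_{ij}\|^2\ge V$ for at least $0.9\ell$ values of $j$. We show that, for small $c_1(d)$, a stable needle is good with probability at least $0.98$.

By Chebyshev's inequality, with probability at least $0.99$ the needle keeps weight at most $4r$ and its cluster keeps weight at least $r/2$.

For $j\le0.95\ell$, the family $\mathcal S_j$ has at least $chL^{d-3}$ shapes. Fix a point of the cluster and a shape, and let $S$ be the box of that shape containing the last $d-1$ coordinates of the translated point. Each factor of $\Lambda_S$ at that point is uniform on $[0,\frac12]$. All the factors therefore exceed $\epsilon=10^{-4}/d$, except with probability $2d\epsilon$. When they do, $\Lambda_S\ge\epsilon^{d-1}/2$ on the whole rounded cluster, since its heights are within $2^{1-2h}$ of that of the fixed point.

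Apply Markov's inequality twice. With probability at least $0.99$, at least half of the shapes succeed for all but $0.04\ell$ of the levels $j\le0.95\ell$. This proves the assertion about a stable needle.

It follows that, with probability at least $0.96$, at least half of the stable needles are good. So for at least half of the translations there is a thinning that satisfies (4.6)–(4.8) and has $q$ good needles. Mark $q$ of them, and let $\gamma$ be the sum of their measures $\delta_{y_i}\otimes\gamma_i$.

*Step 4. Counting.* Apply Lemma 3.1 with $2^dD$ and $CK$ in place of $D$ and $K$. By (4.6), the vector $T(P^\omega-\mu^\omega)$ lies in the set that is covered. Translate the centers by $T\bar\mu$. This gives a set $\mathcal N_k$, *not depending on $z$*, with
$$\log|\mathcal N_k|\le C4^\ell L^{d-1}DK/\rho^2\le C(N/r)k^{10}D/K\le Cq\ell/k .$$
By (4.6)–(4.8), some $b\in\mathcal N_k$ has $\|T\hat P-b\|_*^2\le C\rho^2$. Now
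$$q\ell V\ge c(N/r)k^{-2}hL^{d-2},\qquad q\ell V^2\ge c(N/r)k^{-16}L^{2d-3}.$$
Therefore
$$\Big\|\frac{T\hat P-b}{4r}\Big\|_*^2\le\frac Ck\,q\ell V,\qquad \sum_{\mathcal R^*}\gamma(R)^2\le\frac{CNKL^{d-1}}{r^2}\le\frac Ck\,q\ell V^2 .\tag{4.9}$$

A *pattern* is a multiset of at most $J$ pairs (needle index, rounded height), together with $q$ marked indices among those that appear. A pattern and the positions of the needles determine $\hat P$ and $\gamma$. Since $Q4^h/J\le4^{m_k}$, the number of patterns is at most
$$2^J\binom{Q4^h+J}{J}\le e^{CJm_k}\le e^{Cq\ell/k}.$$

Let $\mathcal E$ be the set of configurations for which there exist $k$, a pattern and $b\in\mathcal N_k$ such that the marked needles are good and (4.9) holds. To estimate its probability, fix $k$, the pattern and $b$. Condition on all the coordinates except the first coordinates of the marked needles. This determines whether those needles are good, and it makes $(4r)^{-1}T\hat P$ equal to $T\gamma$ plus a fixed vector. If $k_0$ is large, Lemma 4.1 applies to (4.9), and
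$$\Pr(\mathcal E)\le\sum_k\exp(Cq\ell/k-c_0q\ell)=o(1).$$

Translating all the needles preserves their joint law. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ fewer than half of the translates of $z$ lie in $\mathcal E$. Choose such a $z$ that also satisfies (4.5) and has no shared coordinates. We have shown that the existence of $P_0$ would put at least half of its translates in $\mathcal E$. Hence no such $P_0$ exists. #

## 5. Main Theorem.

We can now prove both bounds for domains.

**Theorem 5.1.** Let $d\ge2$.

(i) Let Assumption 1 hold, and let $A$ be a finite set of unit vectors. There is $C=C(F,A)$ such that, for every $n\ge2$, some $n$ distinct knots in $\Omega$ satisfy
$$|F_n(\Pi)-F(\Pi)|\le Cn^{-1}\log^{d-1}n$$
for all $A$-polyhedra $\Pi$. In particular, the rate $n^{-1}\log^{d-1}n$ is attainable.

(ii) For every integer $s\ge1$ there are $c>0$ and a bounded domain with $C^s$ boundary, homeomorphic to a ball, whose uniform distribution satisfies
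$$d_n\ge cn^{-1}\log^{d-1}n$$
for all large $n$ and every choice of $n$ knots in $\mathbb R^d$.

(iii) For every sequence $\epsilon_n\to0$ there is a bounded domain with $C^\infty$ boundary, homeomorphic to a ball, for which the conclusion of (ii) holds with $\epsilon_n$ in place of $c$.

**Proof.** (i) Cover $\bar\Omega$ by finitely many small open cylinders, each either inside $\Omega$ or adapted to a boundary graph. The part $\Omega_k$ of $\Omega$ in the $k$th cylinder is then a union of parallel open segments, whose lengths are bounded above and away from zero.

Let $N(x)$ count the sets $\Omega_k$ that contain $x$. Then $f=\sum_kf1_{\Omega_k}/N$, and the $k$th term is bounded above and away from zero on $\Omega_k$. By Fubini's theorem $F$ is a segment mixture whose segments lie in $\Omega$. Proposition 2.3 applies.

(ii) and (iii). For $d=2$, take a disc and apply Schmidt's theorem (Remark 1.3(i)) to the knots in a square inside it. From now on let $d\ge3$.

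*The domain.* Let $\Omega_0\subset\{x_d<0\}$ be a bounded convex domain whose $C^\infty$ boundary contains $[-1,1]^{d-1}\times\{0\}$. Fix a nonzero $C^\infty$ function $\chi\ge0$ with compact support in $(0,1)^{d-1}$.

For each large $L$, put $Q=2^L$ and divide the cube $[2^{-L},2^{1-L})^{d-1}$ into $Q^{d-1}$ cells of side $4^{-L}$. Assign to the point $z_i$ of Theorem 4.2 the cell whose indices are the ranks of its coordinates. Let $c_{Li}$ be the lower corner of that cell. For exponents $s_L$ chosen below, define
$$\psi(x')=\sum_L4^{-Ls_L}\sum_{i=1}^{Q}\chi\big(4^L(x'-c_{Li})\big),$$
$$\Omega=\Omega_0\cup\{(x',x_d):0\le x_d<\psi(x')\}.$$
The bumps have disjoint supports, so the $L$th term has $C^s$ norm $O(4^{L(s-s_L)})$. Thus $\partial\Omega$ is $C^s$ if $s_L=s+1$, and is $C^\infty$ if $s_L\to\infty$. A vertical stretching carries $\Omega_0$ homeomorphically onto $\Omega$. Let $F$ be uniform on $\Omega$.

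*The bound.* We claim that, for large $L$,
$$nd_n>2^{-d}\eta L^{d-1}\qquad\text{whenever}\qquad L(2s_L+3d)\le\log_2n.\tag{5.1}$$
Suppose not. Then $n|F_n(B)-F(B)|\le D=\eta L^{d-1}$ for every box $B$.

Consider the region above the $L$th cube. A column over an unassigned cell has $F$-measure zero, and so contains at most $D$ knots. These columns together contain at most $Q^{d-1}D<Q^d$ knots.

The $Q$ bumps are translates of one another. Each has $nF$-measure $cn4^{-L(s_L+d-1)}$, which is at least $Q^d$. So there are $Q^d$ disjoint height intervals, in each of which every bump has $nF$-measure exactly one. In one of these intervals there is no knot over an unassigned cell.

Within that interval, send each knot over the $i$th assigned cell to the $i$th needle. Replace its height by the $nF$-measure of the part of the bump that lies in the interval and below the knot. This change of height is continuous and strictly increasing, and the assignment of cells preserves the order in each coordinate. Hence every box in the needle model corresponds to a box in $\mathbb R^d$ with the same count and the same measure. This contradicts Theorem 4.2, and proves (5.1).

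For (ii), take $s_L=s+1$ and $L=\lfloor\log_2n/(2s+2+3d)\rfloor$.

For (iii), we may assume $\epsilon_n\ge1/\log n$. Put $L_n=\lceil(2^d\epsilon_n/\eta)^{1/(d-1)}\log n\rceil$, so that $L_n\to\infty$ and $L_n=o(\log n)$. Define
$$s_L=\inf\Big\{\frac{\log_2n}{4L_n}:L_n\ge L\Big\}.$$
Then $s_L\to\infty$, and $L=L_n$ satisfies the condition in (5.1) for all large $n$. #

**Proof of Corollary 1.2.** Theorem 5.1(i) shows that (d) implies (a). Clearly (a) implies (b), and (b) implies (c).

If (d) fails, then $b_n=na_n/\log^{d-1}n$ tends to zero along a subsequence. Apply Theorem 5.1(iii) with $\epsilon_n=b_n^{1/2}$ on that subsequence and $\epsilon_n=0$ elsewhere. For the resulting domain, $d_n/a_n$ is unbounded however the knots are chosen. So (c) fails. #

**Remarks 5.2.** (i) In the notation of [8], a regression function of smoothness $q$ calls for $\lambda=n^{-2m/(2q+d)}$. With the knots of Theorem 5.1(i), the condition $d_n\lambda^{-5d/4m}\to0$ holds for all $q>3d/4$. This covers the range $q>d$ of Cox's main theorem. Any polylogarithmic bound on $nd_n$ would suffice for this application; the present theorem identifies the limit of such bounds.

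(ii) For Lebesgue measure and dilates of a fixed polytope, Skriganov's lattice point estimates [18] give the exponent $d-1+\varepsilon$. Part (i) gives $d-1$ for all polyhedra with the prescribed facet directions simultaneously.

(iii) For $d\ge3$, the lower bounds concern the domains constructed above. They do not determine the best rate for a particular domain such as the ball or the cube. We also do not know whether, for $d\ge3$, the factor $\epsilon_n$ can be replaced by a constant for a single $C^\infty$ domain. Corollary 1.2 does not depend on this. The upper bound is an existence statement, and no running time is claimed. #

## 6. Extension to Normal Distributions.

Proposition 2.3 does not require bounded support. It therefore applies to some distributions with $\Omega=\mathbb R^d$, and even one direction of normal noise is enough.

**Theorem 6.1.** Let $d\ge2$. Let $X$ be a random vector with $Ee^{c|X|}<\infty$ for some $c>0$, and let $Z$ be an independent normal vector with nonzero covariance matrix. Then the bound of Theorem 5.1(i) holds for the law of $X+Z$, with knots in $\mathbb R^d$.

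**Proof.** We may write $X+Z=X'+\sigma\xi e$, where $e$ is a unit vector, $\sigma>0$, and $\xi$ is standard normal and independent of $X'$. An independent translation of a segment mixture is again a segment mixture. By Proposition 2.3, it is enough to show that the standard normal density $\varphi$ is a segment mixture on the line.

Put
$$w(a)=(|a|+1)\varphi(|a|+1),\qquad g(x)=\int_{x-1}^{x+1}w(a)\,da .$$
The function $g$ is continuous and positive, and $g(x)=\varphi(|x|)-\varphi(|x|+2)$ for $|x|\ge1$. Hence $\varphi/g$ is bounded above and away from zero. The identity
$$\varphi(x)=\int1\{|x-a|<1\}\,\frac{\varphi(x)}{g(x)}\,w(a)\,da$$
gives the required mixture, after each component is normalized. #

Taking $X=0$ gives $d_n=O(n^{-1}\log^{d-1}n)$ for every multivariate normal distribution, whatever its correlations. The same rate holds for normal copulas, because $d_n$ is unchanged by strictly increasing continuous transformations of the coordinates.
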